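\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{Differentially Private Reward Estimation with an Arbitrary Learner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of label differential privacy (DP) for a reward learner about which nothing is known. The learner is a black box that maps $m$ pairwise comparisons to $N$ bounded numbers, such as predicted rewards. It need not minimize a loss or tolerate label noise. We assume only that the outcome of each comparison has variance at least $\gamma$, as in the Bradley--Terry--Luce model with bounded rewards. In the local model, we show that
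$\rho=1+\frac{e^\epsilon}{\gamma(e^\epsilon-1)^2}$
private labels, rounded up, are worth one clean label for every learner: they give an estimator with the learner's mean and at most its covariance. No unbiased estimator improves on $\rho$, even in the central model. In the local model, however, matching a learner can require exponentially many calls to it. Our main result is that a trusted curator can do it in polynomial time. For every fixed $\tau>0$, it releases any polynomial number of predictions under $(\epsilon,\delta)$-label DP from $O\big(m^{1+\tau}/(\gamma\epsilon^2)\big)$ comparisons. Every prediction has at most the learner's mean squared error, plus an arbitrarily small inverse polynomial. In quasi-polynomial time, $O(m/(\gamma\epsilon^2))$ comparisons suffice. Subsample-and-aggregate, the standard black-box method, uses about $m\sqrt N/\epsilon$.
\end{abstract}

\section{Introduction}

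The reward models used to align generative models are fitted to pairwise comparisons, and each comparison records a person's opinion. Chowdhury, Zhou and Natarajan~\cite{CZN} proposed to protect these opinions by label differential privacy, which treats prompts and responses as public. For linear rewards in the Bradley--Terry--Luce (BTL) model, they de-biased the logistic loss under randomized response (RR). Its minimizer on $n$ private labels satisfies the error bound of maximum likelihood on about $n\epsilon^2$ clean ones. They also obtained better rates with a trusted curator.

\textbf{From one estimator to all of them:} Their analysis uses the convexity of a particular loss. The reward learners in actual use involve pre-training, non-convex optimization, early stopping and data filtering. Often all that we know about such a learner is that it works on the real data distribution. We ask whether this is enough. \emph{If an arbitrary algorithm reaches some accuracy with $m$ clean comparisons, how many comparisons, and how much computation, are needed to reach that accuracy under label DP?}

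\textbf{Black-box privacy and its cost:} One can hand the learner randomized labels, but then it runs on a distribution for which it has no guarantee. One can instead train it on disjoint blocks of clean data and release noisy averages of the predictions~\cite{NRS,PATE,DF}. This multiplies the sample size by about $\sqrt N/\epsilon$ for $N$ predictions. The factor is serious for a reward model, whose purpose is to score many more responses than humans have labeled. Under standard DP, the dependence on $\sqrt N$ is unavoidable up to logarithms~\cite{BUV}. We show that under label DP it can be removed entirely.

\textbf{Our contributions:} Let $\gamma$ be a lower bound on the variance of a preference, and let $\rho$ be as in the abstract, so that $\rho=\Theta(1/(\gamma\epsilon^2))$ for $\epsilon\le1$.

\noindent\textbf{(1)} Reproducing the mean and variance of an arbitrary learner under $\epsilon$-label DP requires $\rho m$ comparisons, even in the central model (Theorem~\ref{thm:lower}).\\
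\textbf{(2)} In the local model, $\lceil\rho\rceil m$ comparisons suffice for every learner and every $N$ (Theorem~\ref{thm:local}). The estimator de-biases the whole learning algorithm, and takes exponential time.\\
\textbf{(3)} Exponentially many calls to the learner are necessary in the local model, however many comparisons are available (Theorem~\ref{thm:calls}).\\
\textbf{(4)} Our main result gives the guarantee of (2) in the central model, up to an inverse polynomial, in \emph{polynomial time} from $O(m^{1+\tau}/(\gamma\epsilon^2))$ comparisons. In quasi-polynomial time it uses the optimal $O(m/(\gamma\epsilon^2))$ comparisons (Corollary~\ref{cor:main}). Privacy holds for every learner and every dataset.

In (4), the curator uses the clean labels as a computational aid. It evaluates the local estimator by a short Taylor expansion around them. The result barely depends on the point of expansion, and the curator can certify this privately.

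\paragraph{Related work.}
Label DP was studied by Chaudhuri and Hsu~\cite{CH} and brought to deep learning in~\cite{GGK}. Work since~\cite{CZN} gives tight rates for convex losses under local label DP~\cite{Chua}, and treats alignment with general function classes~\cite{ZWWO,Imp}. The latter results require global minimization of a prescribed loss or the exponential mechanism, and bound the error by the complexity of the class. The closest black-box result is due to Bassily, Thakkar and Thakurta~\cite{BTT}. They pay only for predictions on which the blocks disagree. For realizable classification with VC dimension $V$ and error $\alpha$, their overhead is $\widetilde O(\sqrt{V/\alpha})$, which is about $\sqrt m$. We know of no earlier conversion of arbitrary real-valued learners, efficient or not, whose sample size is nearly linear in $m$ and independent of $N$. Appendix~\ref{app:related} discusses other work and the sources of our tools.

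\section{Preliminaries}\label{sec:prelim}

A comparison is a pair $Z=(x,y)$. The public part $x=(s,a^0,a^1)$ consists of a state and two actions. The private label $y\in\{-1,1\}$ equals $1$ when $a^1$ is preferred. The dataset consists of $n$ independent comparisons from an unknown distribution $P$. In the BTL model, $\Pp[y=1\mid x]=\sigma(r^*(s,a^1)-r^*(s,a^0))$, where $\sigma$ is the sigmoid and $r^*$ is the true reward.

\begin{assumption}[Noisy preferences]\label{ass:noise}
For some $\gamma\in(0,1/4]$ and all $x$, we have $\Pp[y=1\mid x]\,\Pp[y=-1\mid x]\ge\gamma$. Equivalently, $\Var(y\mid x)\ge4\gamma$.
\end{assumption}

If BTL reward differences are at most $B$ in absolute value, this holds with $\gamma=1/(2+e^B+e^{-B})$, the constant that appears in~\cite{CZN}. We make no other assumption on $P$. In particular, the Thurstone model and intransitive preferences are covered.

\begin{definition}[Label DP]
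An algorithm $\mathcal M$ is $(\epsilon,\delta)$-label DP in the \emph{central model} if $\Pp[\mathcal M(\mathcal D)\in O]\le e^\epsilon\,\Pp[\mathcal M(\mathcal D')\in O]+\delta$ for all events $O$ and all datasets $\mathcal D,\mathcal D'$ that differ in one label. In the \emph{local model}, each label stays with its labeler, who exchanges messages with a server. The server's entire view must satisfy the same inequality. We omit $\delta$ when it is zero.
\end{definition}

\begin{definition}[Learner]
A learner $\cA$ is a measurable map from $m$ comparisons and a random seed to $[-1,1]^N$. We write $\mu_\cA$ and $\Sigma_\cA$ for the mean and covariance of its output on $m$ independent comparisons from $P$.
\end{definition}

For example, $\cA$ may train a neural reward model and report its rescaled scores on $N$ public queries. It may also report a parameter vector, or the action probabilities of a policy trained on the fitted reward. We look for a private $\hat\theta$ with
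\begin{equation}\label{eq:goal}
\E\hat\theta=\mu_\cA,\qquad \Cov(\hat\theta)\preceq\Sigma_\cA+\xi^2I
\end{equation}
for a negligible $\xi$. By the bias--variance decomposition, \eqref{eq:goal} implies
\begin{equation}\label{eq:mse}
\E\|\hat\theta-\theta^*\|_M^2\le\E\norm{\cA-\theta^*}_M^2+\xi^2\operatorname{tr}M
\end{equation}
for every target $\theta^*$ and every fixed semi-norm $\norm{u}_M^2=u^\top Mu$. Thus $\hat\theta$ inherits the learner's accuracy on the actual distribution, query by query.

\textbf{The averaged learner.} Let $n=mq$, and arrange the comparisons in an array with $m$ rows and $q$ columns. Attach an independent public seed to each cell of the first row, and regard it as part of that cell's $x$. A \emph{selector} $\pi\in[q]^m$ picks one cell from each row. For a multiset $\Pi$ of selectors, define
\begin{equation}\label{eq:F}
F(y)=\frac1{|\Pi|}\sum_{\pi\in\Pi}\cA\big(Z_{1,\pi(1)},\dots,Z_{m,\pi(m)}\big),\qquad y\in\{-1,1\}^n,
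\end{equation}
where $\cA$ uses the seed of its first argument. We suppress the dependence on the public parts. We call $\Pi$ \emph{$k$-wise uniform} if any $\min(k,m)$ coordinates of a random element of $\Pi$ are independent and uniform.

We identify $F$ with its multilinear extension to $\Real^n$. For a set $W$ of cells, $\partial_WF$ is the mixed partial derivative in the labels indexed by $W$. For $\zeta\in\Real^n$, let $\zeta^W=\prod_{i\in W}\zeta_i$. Logarithms are natural.

\section{Lower Bound on the Number of Comparisons}\label{sec:lower}

Recall that $\rho=1+e^\epsilon/(\gamma(e^\epsilon-1)^2)$. The following bound holds in the central model, and therefore also in the local model.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\gamma\in(0,1/4)$ and $\kappa\in(0,1)$. There are a learner $\cA$ with $N=1$ and a family of BTL distributions satisfying Assumption~\ref{ass:noise} with the following property. If $\hat\theta$ is $(\epsilon,\delta)$-label DP, uses $n$ comparisons, and satisfies $\E\hat\theta=\mu_\cA$ throughout the family, then at one member of the family
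\[
\Sigma_\cA=\frac{\kappa\gamma}m\qquad\text{and}\qquad
\Var(\hat\theta)\ge\frac{\rho m}{n}\cdot\frac{\Sigma_\cA}{(1+\delta\rho)(1+n\kappa)}.
\]
\end{theorem}

Letting $\k\to0$ with $\delta=0$ shows that \eqref{eq:goal} with $\xi=0$ requires $n\ge\rho m$. Taking $\kappa=1/n$ shows that $n\ge\rho m/8$ is still necessary when $\delta\le1/\rho$ and $\xi^2\le\gamma/(mn)$. The theorem concerns unbiased estimators, and Section~\ref{sec:conclusion} discusses biased ones.

\textbf{Proof summary.} The learner estimates the preference at a rare state. A label at that state is usually the only one in the dataset, so the curator cannot hide it among others. A Cram\'er--Rao bound for one private bit gives the result. See Appendix~\ref{app:lower}.

\section{Local Model: Estimation Error and Computation}\label{sec:local}

\subsection{An Estimator that De-biases the Learner}

RR with budget $\epsilon$~\cite{War} reports $\widetilde y_i=y_i$ with probability $\sigma(\epsilon)$, and $\widetilde y_i=-y_i$ otherwise. Put
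\begin{equation}\label{eq:RR}
\hat y_i=\frac{e^\epsilon+1}{e^\epsilon-1}\,\widetilde y_i,\qquad \zeta=\hat y-y,\qquad v_\epsilon=\frac{4e^\epsilon}{(e^\epsilon-1)^2}.
\end{equation}
Given the data, the $\zeta_i$ are independent, with mean zero and variance $v_\epsilon$. Note that $\rho=1+v_\epsilon/(4\gamma)$. Our local estimator takes $\Pi=[q]^m$ and returns
\begin{equation}\label{eq:loc}
\hat\theta_{\tt loc}=F(\hat y)=\frac1{q^m}\sum_{\pi\in[q]^m}\ \sum_{w\in\{-1,1\}^m}\cA\big((x_{\ell,\pi(\ell)},w_\ell)_{\ell=1}^m\big)\prod_{\ell=1}^m\frac{1+w_\ell\,\hat y_{\ell,\pi(\ell)}}2 .
\end{equation}
When $m=1$ and $\cA$ evaluates a loss, this is the de-biased loss of~\cite{NDRT,CZN} up to scale. For large $m$, the contribution of a single selector can have exponentially large variance. Averaging over selectors removes all of the excess.

\begin{theorem}[Estimation error of $\hat\theta_{\tt loc}$]\label{thm:local}
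The estimator $\hat\theta_{\tt loc}$ is $\epsilon$-label DP in the local model. Under Assumption~\ref{ass:noise}, for every learner and every integer $q\ge\rho$,
\[
\E\hat\theta_{\tt loc}=\mu_\cA,\qquad \Cov(\hat\theta_{\tt loc})\preceq\frac{\rho m}n\,\Sigma_\cA .
\]
\end{theorem}

The reason is that de-biasing multiplies the variance of an order-$p$ component of the learner by at most $\rho^p$, while averaging multiplies it by $q^{-p}$. The proof is in Appendix~\ref{app:local}.

\textbf{Comparison with Lower Bound.} The factor $\rho m/n$ agrees with Theorem~\ref{thm:lower}, including the constant. So the loss of a factor of order $\epsilon^2$ in effective sample size, found in~\cite{CZN} for linear rewards, is the most that any learner has to pay.

\subsection{Efficient Computation Is Impossible}

The sum \eqref{eq:loc} has exponentially many terms of both signs. No local protocol can avoid exponential work in general.

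\begin{theorem}[Number of calls]\label{thm:calls}
For all $m$ and $n$, there is a family of triples $(P,\cA,\theta^*)$ as follows. Each $P$ is a BTL distribution with $\gamma=3/16$, each $\theta^*\in\{-1,1\}$ is its rescaled reward difference at a fixed state, and $\E(\cA-\theta^*)^2\le2e^{-m/200}$. Consider any local $1$-label DP protocol on $n$ comparisons, possibly interactive, in which the server has black-box access to the learner. If it makes at most $e^{m/80}/20$ calls, then $\E(\hat\theta-\theta^*)^2\ge1/4$ for some member of the family.
\end{theorem}

The learners in this family succeed at the natural noise level of the labels, and return nothing at a slightly higher one. The server cannot construct an input that they accept. See Appendix~\ref{app:calls}.

\section{Central Model: Efficient Estimation}\label{sec:central}

\subsection{Algorithm}

By multilinearity, $F(\hat y)=\sum_T\partial_TF(y)(\hat y-y)^T$. The curator knows $y$, so it can compute the truncation
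\begin{equation}\label{eq:G}
G(y)=\sum_{|T|\le t}\partial_TF(y)\,(\hat y-y)^T .
\end{equation}
We regard $G$ as a function of $y$, with $\hat y$ fixed and public. The full sum is constant in $y$, so $G$ should be nearly constant. We measure this by
\begin{equation}\label{eq:S}
S(y)=\max\Big\{S_0,\ \max_{1\le|U|\le d}K^{|U|}\norm{\partial_UG(y)}_2\Big\},
\end{equation}
and add Gaussian noise proportional to a private upper bound on $S(y)$.

Fix $\epsilon,\xi\in(0,1]$ and $\delta\in(0,1)$. A parameter $R\ge2$ trades samples for time. Let $q$ be the least power of two that is at least $1100R/(\gamma\epsilon^2)$, let $n=mq$, and set
\begin{equation}\label{eq:params}
\begin{gathered}
K=\frac{32R^{1/4}}\epsilon,\qquad b=\frac1{4R^{1/4}},\qquad S_0^2=\frac{\xi^2\delta^{2b}}{3\log(2.5/\delta)},\\
t=\Big\lceil\frac{2\log(N/S_0^2)}{\log R}\Big\rceil,\qquad h=\Big\lceil\frac{\log n}{\log q}\Big\rceil,\qquad d=4th,\qquad k=(t+d)h .
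\end{gathered}
\end{equation}
We use the standard $k$-wise uniform family $\Pi$. Take the smallest field of characteristic two with at least $\max(m,q)$ elements. Evaluate each polynomial of degree less than $k$ at $m$ fixed distinct points, and keep $\log_2q$ bits of each value. Then $|\Pi|\le(2n)^k$.

\begin{algorithm}[ht]
\caption{Private Taylor Expansion}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} learner $\cA$; $n=mq$ comparisons; parameters \eqref{eq:params}.
\STATE Apply RR with budget $\epsilon/2$ to each label, and rescale as in \eqref{eq:RR} to obtain $\hat y$.
\STATE Evaluate $F$ at all label vectors within Hamming distance $t+d$ of $y$.
\STATE From these values, compute $G(y)$ and $S(y)$.
\STATE Draw $L$ from the Laplace distribution with scale $b$, and set $\hat S=S(y)\,e^L\delta^{-b}$.
\STATE Return $\hat\theta_{\tt cen}=G(y)+\hat S\sqrt{\log(2.5/\delta)}\;g$, where $g\sim\mathcal N(0,I_N)$.
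\end{algorithmic}
\end{algorithm}

Every call gives the learner a real subsample with at most $t+d$ labels flipped.

\subsection{Privacy and Estimation Error Bounds}

\begin{theorem}[Privacy]\label{thm:privacy}
For every learner, Algorithm~\ref{alg:main} is $(\epsilon,\delta)$-label DP in the central model. This does not require Assumption~\ref{ass:noise}.
\end{theorem}

\begin{theorem}[Estimation error and running time]\label{thm:utility}
Under Assumption~\ref{ass:noise}, for every learner,
\[
\E\hat\theta_{\tt cen}=\mu_\cA,\qquad \Cov(\hat\theta_{\tt cen})\preceq\frac1R\,\Sigma_\cA+\xi^2I .
\]
The algorithm uses $n\le2200Rm/(\gamma\epsilon^2)$ comparisons, $n^{O(th^2)}$ calls to $\cA$, and $Nn^{O(th^2)}$ real arithmetic operations. Here
\[
t=O\Big(1+\frac{\log(N/\xi)+R^{-1/4}\log(1/\delta)}{\log R}\Big),\qquad h\le2+\frac{\log m}{\log R}.
\]
\end{theorem}

The sample size does not depend on $N$, $\xi$ or $\delta$. Taking $R=\max(2,m^\tau)$ or $R=2$ gives our main result.

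\begin{corollary}\label{cor:main}
Let $m\ge2$, let $N$ and $1/\xi$ be polynomial in $m$, and let Assumption~\ref{ass:noise} hold. Every learner has an $(\epsilon,\delta)$-label DP version satisfying \eqref{eq:goal} and \eqref{eq:mse}, with either of the following costs.
\begin{enumerate}
\item[(a)] $n=O(m^{1+\tau}/(\gamma\epsilon^2))$ comparisons and $n^{O(1/\tau^3)}$ calls and operations, for any $\tau\in(0,1]$ and $\delta\ge\exp(-m^{\tau/4})$.
\item[(b)] $n=O(m/(\gamma\epsilon^2))$ comparisons and $n^{O(\log^3m)}$ calls and operations, for $1/\delta$ polynomial in $m$.
\end{enumerate}
\end{corollary}

\textbf{Proof summary.} When $G$ is differentiated in $y$, all derivatives of $F$ of order at most $t$ cancel. On random data, the remaining derivatives have total weight that decays geometrically in $t$. Hence $S(y)$ is so small that noise can be added to all $N$ coordinates at no cost. For privacy we need a statement about every dataset. A selector contains a given set of $d$ cells with probability at most $q^{-d}$, which makes the top order in \eqref{eq:S} negligible everywhere. Each lower order changes by an amount controlled by the next one. Therefore $\log S$ has global sensitivity at most $2/K$. The proofs are in Appendix~\ref{app:central}.

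\textbf{Comparison with Lower Bound.} For small $\delta$ and $\xi$, part (b) matches Theorem~\ref{thm:lower} up to an absolute constant, jointly in $m$, $\gamma$ and $\epsilon$. Part (a) is within a factor $O(m^\tau)$.

\begin{remark}[Central vs.\ Local Models]
For the guarantee \eqref{eq:goal}, the two models need the same number of comparisons. The curator's advantage is computational, and it is exponential. On the family of Theorem~\ref{thm:calls}, Algorithm~\ref{alg:main} succeeds with polynomially many calls.
\end{remark}

\subsection{Extensions and Applications}

\paragraph{Uniform accuracy.} A learner that is accurate on each query with constant probability can be made private and accurate on all queries at once. The proof is in Appendix~\ref{app:uniform}.

\begin{corollary}\label{cor:uniform}
In the setting of Corollary~\ref{cor:main}, suppose that $\theta^*\in[-1,1]^N$ and $\Pp[|\cA_j-\theta_j^*|\le\alpha_j]\ge3/4$ for each $j$. After multiplying the costs by $O(\log(2N/(\xi\beta)))$, there is an $(\epsilon,\delta)$-label DP estimator such that, with probability at least $1-\beta$, we have $|\hat\theta_j-\theta_j^*|\le\alpha_j+\xi$ for all $j$. It does not need to know the $\alpha_j$.
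\end{corollary}

\paragraph{Policy optimization.} Let the queries be a public pool of $N$ state--action pairs, and suppose that the learner's mean squared error over the pool is $\alpha^2$. By \eqref{eq:mse} and Cauchy--Schwarz,
\[
\E\sup_{w:\ \norm{w}_2^2\le CN}\Big|\frac1N\sum_{j=1}^Nw_j(\hat\theta_j-\theta_j^*)\Big|\le\sqrt{C(\alpha^2+\xi^2)} .
\]
Thus the importance-weighted values of all policies with coverage $C$ on the pool are accurate simultaneously. Any policy or student reward model trained on the released scores is private by post-processing. Enlarging the pool requires no further human labels.

\section{Concluding Remarks}\label{sec:conclusion}

For a constant privacy budget and bounded rewards, the predictions of any efficient reward learner can be released under label DP at nearly its own sample size and accuracy. The result has three limitations. First, the polynomial in the running time has large degree, so this is a feasibility theorem. Second, the efficient algorithm releases predictions on queries chosen in advance, rather than the learner's own trained model. Third, our dependence on $\epsilon$ and $\gamma$ is proved optimal only among unbiased estimators. For linear rewards, a curator who accepts bias does better~\cite{CZN}. We do not know whether $m^{1+o(1)}/\epsilon$ comparisons suffice for every learner, without Assumption~\ref{ass:noise}, if a constant factor in the error may be lost.

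\appendix

\section{Additional Related Work}\label{app:related}

\paragraph{Reductions to non-private learning.}
Private everlasting prediction~\cite{NNSY} and prediction via shrinkage~\cite{Yan} also avoid the $\sqrt N$ cost, and they protect features as well as labels. They concern realizable classification with a known concept class, and pay a polynomial overhead in its VC dimension. Block et al.~\cite{BBDSW} learn privately from public unlabeled data and an exact empirical risk minimization oracle. Their guarantees are relative to a function class, with a polynomial overhead in the inverse accuracy. Private evaluation of a single real-valued black-box function is studied in~\cite{LRSS}, and private scalar U-statistics in~\cite{CLPS}.

\paragraph{Sources of the tools.}
Substituting de-biased RR bits into a multilinear polynomial is familiar from local subgraph counting; see, e.g.,~\cite{ELRS}. Our variance bounds use the decomposition of Hoeffding and Efron--Stein~\cite{Hoe,ES}, applied to an incomplete U-statistic~\cite{Blom}. That averaging over subsamples stabilizes any algorithm to first order was shown in~\cite{SBW}. Calibrating noise to a private bound on local sensitivity follows~\cite{NRS,DL}, and higher-order local sensitivities appear in~\cite{KRSY}. A mechanism that uses the clean data together with an RR copy appears, for a different purpose, in~\cite{GIK}.

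\section{Additional Details on Section~\ref{sec:lower}}\label{app:lower}

We use the following result of Kairouz, Oh and Viswanath~\cite{KOV}. Every $(\epsilon,\delta)$-DP mechanism on one bit is a post-processing of a fixed channel. With probability $\delta$, this channel outputs the bit together with a flag. Otherwise it outputs RR of the bit with budget $\epsilon$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take two states $x\in\{0,1\}$ with $\Pp[x=1]=\kappa$. Let $\E[y\mid x=0]=0$ and $\E[y\mid x=1]=\eta\in[0,\eta_0]$, where $\eta_0=\sqrt{1-4\gamma}$. These are BTL distributions satisfying Assumption~\ref{ass:noise}. Let
\[
\cA=\frac1{2m}\sum_{\ell=1}^mx_\ell(y_\ell-\eta_0).
\]
Then $\mu_\cA=\kappa(\eta-\eta_0)/2$. At $\eta=\eta_0$, where all expectations below are taken, $\mu_\cA=0$ and $\Sigma_\cA=\kappa\gamma/m$. We may assume that $\E\hat\theta^2<\infty$.

Let $M(x,y)$ be the mean of $\hat\theta$ given the whole dataset. Differentiating the polynomial identity $\E_\eta\hat\theta=\kappa(\eta-\eta_0)/2$ gives
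\begin{equation}\label{eq:score}
\frac\kappa2=\sum_{i=1}^n\E[x_i\,\partial_iM].
\end{equation}
Fix $x$ with $x_i=1$, and fix the other labels $y_{-i}$. Then $\hat\theta$ is an $(\epsilon,\delta)$-DP function of $y_i$. The output of the channel above has Fisher information about $\eta$ equal to
\[
\frac\delta{4\gamma}+\frac{1-\delta}{4\gamma+v_\epsilon}\le\mathcal I:=\frac{\delta+1/\rho}{4\gamma}.
\]
The Cram\'er--Rao inequality therefore gives $(\partial_iM)^2\le\mathcal I\,\E[\hat\theta^2\mid x,y_{-i}]$. Substitute this in \eqref{eq:score}, and apply Jensen's inequality and then Cauchy--Schwarz:
\[
\frac\kappa2\le\sqrt{\mathcal I}\;\E\Big[\Big(\sum_ix_i\Big)\sqrt{\E[\hat\theta^2\mid x]}\Big]\le\sqrt{\mathcal I\,n\kappa(1+n\kappa)\Var(\hat\theta)} .
\]
Hence $\Var(\hat\theta)\ge\kappa\gamma\rho/\big(n(1+\delta\rho)(1+n\kappa)\big)$, as claimed.
\end{proof}

\section{Additional Details on Section~\ref{sec:local}}

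\subsection{Proof of Theorem~\ref{thm:local}}\label{app:local}

The next lemma is used in both privacy models. For $u\in\Real^N$, define
\[
\cE_0(u)=\Var(u^\top F(y)),\qquad \cE_p(u)=\sum_{|W|=p}\E\big(u^\top\partial_WF(y)\big)^2\quad(p\ge1),
\]
where the expectations are over the data and the seeds.

\begin{lemma}\label{lem:energy}
Let Assumption~\ref{ass:noise} hold, and let $\Pi$ be $k$-wise uniform. Let $J\ge1$, and suppose that $k\ge m$ or $q^k\ge n^J$. Let $\nu>0$ satisfy $\lambda:=(1+\nu/(4\gamma))/q\le1$. Then for $0\le p_0\le J$,
\[
\sum_{p=p_0}^J\nu^p\,\cE_p(u)\le\lambda^{\max(p_0,1)}\,u^\top\Sigma_\cA u .
\]
\end{lemma}

\begin{proof}
Replace $\cA$ by the scalar $u^\top\cA$.

\textbf{Step 1:} Decompose $F$. Write the Efron--Stein decomposition $\cA=\sum_{I\subseteq[m]}\cA_I$. The component $\cA_I$ depends only on the arguments in $I$, and integrates to zero in each of them. Moreover, $\Var(\cA)=\sum_{I\ne\emptyset}\E\cA_I^2$.

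Let $V$ be a set of cells in distinct rows, and let $I(V)$ be the set of those rows. Let $f_V$ be the fraction of selectors that contain $V$. Then
\[
F=\sum_VF_V,\qquad F_V=f_V\,\cA_{I(V)}(Z_V).
\]
The $F_V$ are orthogonal, because each integrates to zero in every cell of $V$. For fixed $I$, the numbers $f_V$ with $I(V)=I$ sum to one, and each is at most $q^{-\min(|I|,k)}$. Hence
\begin{equation}\label{eq:comp}
\sum_{V:\,I(V)=I}\E F_V^2\le q^{-\min(|I|,k)}\,\E\cA_I^2 .
\end{equation}

\textbf{Step 2:} Bound the derivatives. Any function $H$ of the data is affine in $y_i$ with slope $\partial_iH$. Its conditional variance given everything except $y_i$ is thus at least $4\gamma(\partial_iH)^2$. It follows that $\E(\partial_iH)^2\le\E H^2/(4\gamma)$. Since $\partial_WF_V=0$ unless $W\subseteq V$, applying this inequality once for each cell of $W$ gives
\[
\E(\partial_WF)^2=\E\Big(\partial_W\sum_{V\supseteq W}F_V\Big)^2\le(4\gamma)^{-|W|}\sum_{V\supseteq W}\E F_V^2 .
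\]
Sum over $W$, and use \eqref{eq:comp} and $\cE_0=\sum_{V\ne\emptyset}\E F_V^2$. We obtain
\[
\sum_{p=p_0}^J\nu^p\cE_p\le\sum_{I\neq\emptyset}c_I\,\E\cA_I^2,\qquad
c_I=q^{-\min(|I|,k)}\sum_{p=p_0}^J\binom{|I|}p\Big(\frac\nu{4\gamma}\Big)^p .
\]

\textbf{Step 3:} Bound $c_I$. If $|I|<p_0$, then $c_I=0$. If $\max(p_0,1)\le|I|\le k$, the binomial theorem gives $c_I\le\lambda^{|I|}$. If $|I|>k$, then $k<m$, so $q^k\ge n^J$ and
\[
c_I\le q^{-k}\Big(1+\frac{m\nu}{4\gamma}\Big)^J\le q^{-k}(n\lambda)^J\le\lambda^J .
\]
In every case $c_I\le\lambda^{\max(p_0,1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
The estimator is a post-processing of RR, which gives privacy. By multilinearity, $F(\hat y)=\sum_T\partial_TF(y)\zeta^T$. Given the data, the variables $\zeta^T$ are orthogonal, and $\E(\zeta^T)^2=v_\epsilon^{|T|}$. Therefore
\[
\E F(\hat y)=\E F(y)=\mu_\cA,\qquad \Var(u^\top F(\hat y))=\sum_{p=0}^mv_\epsilon^p\,\cE_p(u).
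\]
Apply Lemma~\ref{lem:energy} with $k=J=m$, $p_0=0$ and $\nu=v_\epsilon$, for which $\lambda=\rho/q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:calls}}\label{app:calls}

\textbf{Step 1:} The family. Let the state be uniform on $[D]$, where $D\ge\max(20n^2,m^2e^{m/200})$. For $f:[D]\to\{-1,1\}$, let the reward difference at $s$ be $f(s)\log3$. Then $y=f(s)$ with probability $3/4$. Set $\theta^*=f(1)$.

The learner $\cA_f$ \emph{accepts} an input if its $m$ states are distinct and at least $0.7m$ of its labels agree with $f$. It returns $f(1)$ if it accepts, and $0$ otherwise. By Hoeffding's inequality, its mean squared error is at most $e^{-m/200}+m^2/D\le2e^{-m/200}$.

\textbf{Step 2:} What the server knows. Draw $f$ uniformly, and run the protocol with the constant learner $0$ in place of $\cA_f$. Condition on the sampled states being distinct, which fails with probability at most $1/20$. Changing one value of $f$ then changes the distribution of at most one label. By privacy, it changes the likelihood of the server's view by a factor of at most $(3e+1)/(e+3)$. Thus, given the view and any other values of $f$, either value of $f(s)$ has probability at most
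\[
\frac{3e+1}{4e+4}<0.62 .
\]
The inputs of the calls are determined by the view. For a call with $m$ distinct states, revealing $f$ at these states one at a time shows that the number of agreements is stochastically dominated by $\mathrm{Bin}(m,0.62)$. So $\cA_f$ would accept a given call with probability at most $e^{-2(0.08)^2m}\le e^{-m/80}$. Similarly, the output satisfies $\hat\theta f(1)>0$ with probability at most $0.62$.

\textbf{Step 3:} Coupling. The executions with $\cA_f$ and with $0$ agree until the first accepted call. Hence, with $\cA_f$, we have $\Pp[\hat\theta\theta^*>0]\le0.62+1/20+1/20=0.72$. The squared error is at least $1$ on the complementary event. Its average over $f$ is therefore at least $0.28$. \qed

\section{Additional Details on Section~\ref{sec:central}}\label{app:central}

Here RR has budget $\epsilon/2$. Write $v=v_{\epsilon/2}=1/\sinh^2(\epsilon/4)$. From \eqref{eq:params}, $\epsilon\le1$ and $\gamma\le1/4$, we have
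\begin{equation}\label{eq:facts}
v\le\frac{16}{\epsilon^2},\qquad 4K^2\le q,\qquad q^h\ge n,\qquad q^k\ge n^{t+d},\qquad NR^{-t/2}\le S_0^2 .
\end{equation}
For any $y\in\{-1,1\}^n$ and any possible $\hat y$, the vector $\zeta=\hat y-y$ satisfies $\norm\zeta_\infty\le1+\coth(\epsilon/4)\le6/\epsilon$.

The function $G$ is multilinear in $y$, since $\partial_TF$ does not involve the labels in $T$. Both theorems rest on the following formula for its derivatives.

\begin{lemma}[Cancellation]\label{lem:cancel}
For fixed $\hat y$ and every nonempty set $U$ of cells,
\begin{equation}\label{eq:cancel}
\partial_UG(y)=\sum_{\substack{T\cap U=\emptyset\\|T|\le t}}(-1)^{t-|T|}\binom{|U|-1}{t-|T|}\,\partial_{U\cup T}F(y)\,\zeta^T .
\end{equation}
In particular, only terms with $|U\cup T|\ge t+1$ contribute.
\end{lemma}

\begin{proof}
For a formal variable $\omega$, let
\[
H(\omega,y)=F\big((1-\omega)y+\omega\hat y\big)=\sum_T\omega^{|T|}\,\partial_TF(y)\,\zeta^T .
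\]
Then $G(y)$ is the coefficient of $\omega^t$ in $H(\omega,y)/(1-\omega)$. By the chain rule,
\[
\frac{\partial_UH(\omega,y)}{1-\omega}=(1-\omega)^{|U|-1}(\partial_UF)(y+\omega\zeta)
=(1-\omega)^{|U|-1}\sum_{T\cap U=\emptyset}\omega^{|T|}\,\partial_{U\cup T}F(y)\,\zeta^T .
\]
Taking the coefficient of $\omega^t$ gives \eqref{eq:cancel}. The binomial coefficient vanishes unless $t-|T|\le|U|-1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:privacy}}

Fix the public parts and the seeds. In Steps 1--3, also fix any possible value of $\hat y$. Let $y,y'\in\{-1,1\}^n$ differ only in cell $i$.

\textbf{Step 1:} The top order in \eqref{eq:S} is at most $S_0$ on every dataset.

A selector contributes to $\partial_WF$ only if it contains $W$. Its derivative at a vertex of the cube is a signed average of outputs of $\cA$, and so lies in $[-1,1]^N$. By $k$-wise uniformity,
\[
\norm{\partial_WF(y)}_2\le\sqrt N\,q^{-|W|}\qquad\text{for }|W|\le k .
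\]
Let $|U|=d$. Since $t+d\le k$, and there are at most $n^p$ sets $T$ of size $p$, Lemma~\ref{lem:cancel} gives
\[
K^d\norm{\partial_UG(y)}_2\le\sqrt N\Big(\frac{2K}q\Big)^d\sum_{p=0}^t\Big(\frac{6n}{\epsilon q}\Big)^p
\le\sqrt N\,q^{-d/2}\Big(1+\frac{6m}\epsilon\Big)^t .
\]
Now $1+6m/\epsilon\le n$ and $q^{d/2}=q^{2th}\ge n^{2t}$. The right side is therefore at most $\sqrt N\,n^{-t}\le\sqrt N\,R^{-t/4}\le S_0$. The same bound holds at $y'$.

\textbf{Step 2:} Show that
\begin{equation}\label{eq:smooth}
|\log S(y)-\log S(y')|\le\frac2K,\qquad \norm{G(y)-G(y')}_2\le\frac{2S(y)}K .
\end{equation}
Consider a set $U$ in the definition of $S(y')$. If $|U|=d$, its term is at most $S_0\le S(y)$ by Step 1. If $i\in U$, then $\partial_UG(y')=\partial_UG(y)$. In the remaining case, $|U|<d$ and
\[
\partial_UG(y')=\partial_UG(y)\pm2\,\partial_{U\cup\{i\}}G(y),
\]
so its term is at most $(1+2/K)S(y)$. Thus $S(y')\le(1+2/K)S(y)$, and the first claim follows by symmetry. The second follows from $G(y')-G(y)=\pm2\,\partial_iG(y)$.

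\textbf{Step 3:} For fixed $\hat y$, the last two lines of Algorithm~\ref{alg:main} are $(\epsilon/2,\delta)$-DP.

We have $b=(2/K)/(\epsilon/4)$. By \eqref{eq:smooth}, the densities of $\hat S$ under $y$ and $y'$ are within a factor $e^{\epsilon/4}$. Under $y$, the event $\hat S<S(y)$ has probability $\Pp[L<-b\log(1/\delta)]=\delta/2$.

Fix a value $\hat S\ge S(y)$. The two conditional output distributions are Gaussians with the same covariance, and their means are at distance at most $\Delta=2\hat S/K\le\epsilon\hat S/16$. They are $(\epsilon/4,\delta/2)$-indistinguishable if the standard deviation exceeds $(4\Delta/\epsilon)\sqrt{2\log(2.5/\delta)}$~\cite[Theorem A.1]{DR}. Our standard deviation $\hat S\sqrt{\log(2.5/\delta)}$ does so. Integrating over $\hat S$ gives, for every event $O$,
\[
\Pp_y[\hat\theta_{\tt cen}\in O\mid\hat y]\le e^{\epsilon/2}\,\Pp_{y'}[\hat\theta_{\tt cen}\in O\mid\hat y]+\delta .
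\]

\textbf{Step 4:} Average this inequality over the law of $\hat y$ under $y$. That law is at most $e^{\epsilon/2}$ times the law of $\hat y$ under $y'$. This proves $(\epsilon,\delta)$-label DP. \qed

\subsection{Proof of Theorem~\ref{thm:utility}}

Now the data are random, and $\hat y$ is drawn from $y$ by RR.

\textbf{Step 1:} The moments of $G(y)$.

By the conditional orthogonality of the $\zeta^T$, we have $\E G(y)=\mu_\cA$. By the same orthogonality and Lemma~\ref{lem:energy},
\[
\Var(u^\top G(y))=\sum_{p=0}^tv^p\,\cE_p(u)\le\frac{1+v/(4\gamma)}q\,u^\top\Sigma_\cA u\le\frac1R\,u^\top\Sigma_\cA u .
\]

\textbf{Step 2:} Show that $\E S(y)^2\le2S_0^2$.

The terms of \eqref{eq:cancel} are orthogonal given the data, and their binomial coefficients are at most $2^{|U|}$. Hence
\[
\E\norm{\partial_UG(y)}_2^2\le4^{|U|}\sum_{\substack{T\cap U=\emptyset,\ |T|\le t\\|U\cup T|>t}}v^{|T|}\,\E\norm{\partial_{U\cup T}F(y)}_2^2 .
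\]
Multiply by $K^{2|U|}$, sum over $1\le|U|\le d$, and group the terms by $W=U\cup T$. Put $\nu=4K^2+v$, and let $e_1,\dots,e_N$ be the standard basis. The binomial theorem gives
\[
\sum_{1\le|U|\le d}K^{2|U|}\,\E\norm{\partial_UG(y)}_2^2\le\sum_{t<|W|\le t+d}\nu^{|W|}\,\E\norm{\partial_WF(y)}_2^2=\sum_{j=1}^N\sum_{p=t+1}^{t+d}\nu^p\,\cE_p(e_j).
\]
Our choice of $q$ ensures that
\[
\lambda=\frac{1+\nu/(4\gamma)}q\le\frac{17+4096\sqrt R}{4\gamma\epsilon^2q}\le R^{-1/2}.
\]
Apply Lemma~\ref{lem:energy} with $J=t+d$ and $p_0=t+1$. Each coordinate of $\cA$ has variance at most $1$, so the last sum is at most $NR^{-t/2}\le S_0^2$. Bounding the square of the maximum in \eqref{eq:S} by the sum of the squares proves the claim.

\textbf{Step 3:} The added noise.

Since $b\le1/4$, we have $\E e^{2L}=1/(1-4b^2)\le4/3$. Therefore
\[
\log(2.5/\delta)\,\E\hat S^2\le\log(2.5/\delta)\cdot\tfrac43\,\delta^{-2b}\cdot2S_0^2\le\xi^2 .
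\]
The vector $g$ is centered and independent of everything else. Hence $\E\hat\theta_{\tt cen}=\mu_\cA$, and $\Cov(\hat\theta_{\tt cen})\preceq\Cov(G(y))+\xi^2I$. Together with Step 1, this gives the error bound.

\textbf{Step 4:} The running time.

For $|W|\le t+d$, the derivative $\partial_WF(y)$ is a signed average of values of $F$ within Hamming distance $t+d$ of $y$. There are at most $(n+1)^{t+d}$ such values, and each takes at most $(2n)^k$ calls. Formulas \eqref{eq:G}, \eqref{eq:S} and \eqref{eq:cancel} then give $G(y)$ and $S(y)$ in $Nn^{O(t+d)}$ further operations. Finally, $t+d\le k\le5th^2$.

The bound on $h$ follows from $q\ge R$. The bound on $t$ follows from \eqref{eq:params} and the inequality $\log z\le\frac14\log R+R^{-1/4}z$, applied to $z=\log(2.5/\delta)$. \qed

\subsection{Proof of Corollary~\ref{cor:uniform}}\label{app:uniform}

Take a grid in $[-1,1]$ that contains both endpoints and has $O(1/\xi)$ points with spacing at most $\xi$. Define a new learner whose outputs are the indicators $\mathbf 1\{\cA_j\le z\}$, for all $j$ and all grid points $z$. Apply Algorithm~\ref{alg:main} to it with $R\ge32$ and with additive variance $1/128$. Each estimate of $\Pp[\cA_j\le z]$ is unbiased and has variance at most $1/64$. By Chebyshev's inequality, its error is less than $1/4$ with probability at least $3/4$.

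Repeat this on $O(\log(2N/(\xi\beta)))$ disjoint datasets, and take coordinatewise medians. Each label enters only one run, so privacy is preserved. By Hoeffding's inequality and a union bound, all the medians have error less than $1/4$ with probability at least $1-\beta$.

Let $\hat\theta_j$ be the least grid point whose median is at least $1/2$, or $1$ if there is none. For $z<\theta_j^*-\alpha_j$ we have $\Pp[\cA_j\le z]\le1/4$. For $z\ge\min(\theta_j^*+\alpha_j,1)$ we have $\Pp[\cA_j\le z]\ge3/4$. On the event above, it follows that $\theta_j^*-\alpha_j\le\hat\theta_j\le\theta_j^*+\alpha_j+\xi$ for all $j$. \qed

\end{document}
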